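# A Short Proof of the Bias versus Variance Trade-off in High-Dimensional Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Multi-task learning fits a shared model to several data sets so that a target task with few samples can benefit from the others. The extra samples lower the variance of the estimator, but they bias it when the tasks differ. The manuscript [1] quantifies this trade-off for two linear regression tasks whose sample sizes are proportional to the dimension. Its main result, [1, Theorem 4.1], gives deterministic conditions for positive and for negative transfer.

The hard part is to invert a sum of two sample covariance matrices. In [1] this is done with an anisotropic local law, which takes an entrywise law, a stability analysis in the complex plane, a polynomialization argument, a Gaussian comparison and a truncation. We give a proof that uses none of these. It rests on three observations.

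**Samples can be swapped in one at a time.** We write the predicted deterministic matrix as a sum with one term per sample, and replace these terms successively by the actual samples. The inverse then moves almost as a martingale. One Grönwall inequality gives both its concentration and its limit (Lemma 4.3). This is a simplified form of an interpolation of Cheng and Montanari [10].

**The bias is a derivative.** After appending the label as an extra coordinate, we obtain the bias by differentiating one Schur complement. Polynomial interpolation justifies the differentiation and also handles the data-dependent task weight.

**The thresholds come from a scalar inequality.** Once the limit of the bias is known, the conditions of [1] follow from its fixed point equations. The edges of the spectrum need not be located.

The conclusion is somewhat stronger than that of [1]. Four moments suffice, all task weights are covered simultaneously, and the undecided window shrinks from order $\sqrt{p/n_1}$ to order $p/n_1$. One exponent is misprinted in the statement in [1]. We use the value that its argument produces, and show in Example 3.2 that the printed one makes the statement false.

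## 2 Preliminaries

The source task is $Y_1=X_1\beta_s+\varepsilon_1$ and the target task is $Y_2=X_2\beta_t+\varepsilon_2$, where $X_j=Z_j\Sigma_j^{1/2}\in\mathbb R^{n_j\times p}$. The vectors $\beta_s,\beta_t$ are deterministic and arbitrary. The noise is independent of the designs and has independent centered entries of variance $\sigma^2$. Put $n=n_1+n_2$, $r_j=n_j/n$ and $W_j=Z_j^\top Z_j/n$.

**Assumption 2.1.** There are constants $\tau\in(0,1)$ and $q\ge1$ such that:

1. $(1+\tau)p\le n_j\le p/\tau$ for $j=1,2$.
2. $Z_1$ and $Z_2$ are independent. Each has i.i.d. entries with mean $0$, variance $1$ and $4q$-th moment at most $1/\tau$.
3. $\Sigma_1,\Sigma_2$ are positive definite, and $\Sigma_1^{1/2}\Sigma_2^{-1/2}$ has condition number at most $1/\tau$.

The setting of [1, Section 2 and Assumption C.1] is covered by $q=1$. Throughout, $n$ is large. The constants $c,C>0$ and those in $O(\cdot)$ depend only on fixed parameters such as $\tau$ and $q$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

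**The test error.** For a weight $w\in\mathbb R$, the multi-task estimator is
$$\hat\beta(w)=(w^2X_1^\top X_1+X_2^\top X_2)^{-1}(wX_1^\top Y_1+X_2^\top Y_2).$$
Set
$$M=w\Sigma_1^{1/2}\Sigma_2^{-1/2},\qquad v=\Sigma_1^{1/2}(\beta_s-w\beta_t).$$
Averaging $\|\Sigma_2^{1/2}(\hat\beta(w)-\beta_t)\|^2$ over the noise gives the test error $te(w)=\mathrm{bias}(w)+\mathrm{var}(w)$, where
$$\mathrm{bias}(w)=\big\|(M^\top W_1M+W_2)^{-1}M^\top W_1v\big\|^2,\qquad \mathrm{var}(w)=\frac{\sigma^2}{n}\operatorname{Tr}\big[(M^\top W_1M+W_2)^{-1}\big].$$
In the notation of [1], $te(\hat\beta_t^{\rm STL})=te(0)$ and $te(\hat\beta_t^{\rm MTL})=te(\hat w)$. The weight $\hat w$ minimizes a validation loss and depends on $X_1,X_2$.

**The deterministic quantities.** Let $\lambda_1\ge\dots\ge\lambda_p$ be the singular values of $M$, and abbreviate $d_i=a_1\lambda_i^2+a_2$. Define $a_1,a_2>0$ and $a_3,a_4$ by
$$a_1+\frac1n\sum_{i=1}^p\frac{a_1\lambda_i^2}{d_i}=r_1,\qquad a_2+\frac1n\sum_{i=1}^p\frac{a_2}{d_i}=r_2,\tag{2.1}$$
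$$\frac{n_2a_3}{a_2^2}=\sum_{i=1}^p\frac{1+a_3+a_4\lambda_i^2}{d_i^2},\qquad \frac{n_1a_4}{a_1^2}=\sum_{i=1}^p\frac{\lambda_i^2(1+a_3+a_4\lambda_i^2)}{d_i^2}.\tag{2.2}$$
These are equations (4.2)–(4.4) of [1], rearranged. Section C.1 shows that the solution exists, is unique, and satisfies
$$n_j-p\le na_j\le n_j\quad(j=1,2),\qquad a_3,a_4\ge0.\tag{2.3}$$
Following [1], define
$$\Delta_{\rm var}=\sigma^2\Big(\frac p{n_2-p}-\frac1n\sum_{i=1}^p\frac1{d_i}\Big),\qquad \Delta_\beta=r_1^2\,v^\top M\,\frac{1+a_3+a_4M^\top M}{(a_1M^\top M+a_2)^2}\,M^\top v,$$
$$\delta=\left[\frac{n_1\lambda_1}{(\sqrt{n_1}-\sqrt p)^2\lambda_p^2+(\sqrt{n_2}-\sqrt p)^2}\right]^2\|v\|^2.$$
In [1], the denominator of $\delta$ is printed with $\lambda_p$ in place of $\lambda_p^2$. Its role there is to bound the smallest eigenvalue of $M^\top Z_1^\top Z_1M+Z_2^\top Z_2$ from below (see Proposition B.1 and (B.3) of [1]), which requires $\lambda_p^2$.

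We need one further quantity, which will be the limit of the bias:
$$\Delta_{\rm bias}=v^\top\,\frac{a_1^2(1+a_3)MM^\top+a_2^2a_4}{(a_1MM^\top+a_2)^2}\,v.$$

**Standard facts.** We quote two moment inequalities and two crude bounds on singular values.

- **(F1)** If $z$ has independent entries with the moments in Assumption 2.1 and $B$ is deterministic, then $\|z^\top Bz-\operatorname{Tr}B\|_{2q}\le C\|B\|_F$ [2, Lemma B.26].
- **(F2)** Martingale differences satisfy $\|\sum_k y_k\|_{2q}\le C(\sum_k\|y_k\|_{2q}^2)^{1/2}$. This is Burkholder's inequality [2, Lemma 2.12] followed by Minkowski's.
- **(F3)** Fix $\theta>1$ and $\gamma>0$. Let an $m\times p$ matrix, with $m\ge\theta p$ large, have i.i.d. entries with $\sup_s\mathbb P(|z-s|\le1/2)\le1-\gamma$. Its smallest singular value is at least $c\sqrt m$ with probability at least $1-e^{-cm}$, where $c=c(\theta,\gamma)$ [3]. Our entries qualify, by the Paley–Zygmund inequality for $(z-s)^2$.
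- **(F4)** For a large matrix with i.i.d. centered entries, the $L^{2q}$ norm of the operator norm is at most $C$ times that of the largest Euclidean norm of a row or column [4]. By (F1) with $B=\mathrm{Id}$, the square of the latter is $O(n+n^{1/(2q)}\sqrt n)=O(n)$. Hence $\mathbb E\|W_j\|^q=O(1)$.

## 3 Illustrative Examples

Section 4 shows that the type of transfer is governed by the sign of $\Delta_{\rm var}-\Delta_{\rm bias}$. Two examples show how $\Delta_{\rm bias}$ relates to $\Delta_\beta$. Neither is used in the proofs of the main results.

**Example 3.1 (No covariate shift).** If $M=\mathrm{Id}$, then $a_j=r_j(1-p/n)$ for $j=1,2$, $a_3=r_2p/(n-p)$ and $a_4=r_1p/(n-p)$. Therefore
$$\Delta_{\rm bias}=\Big(r_1^2+\frac{r_1r_2\,p}{n-p}\Big)\|v\|^2,\qquad \Delta_\beta=\frac{r_1^2\|v\|^2}{(1-p/n)^3}.$$
The two agree up to a relative error $O(p/n_1)$.

**Example 3.2 (The exponent in $\delta$).** Take Gaussian designs with $n_2=2p$ and $n_1/p$ a large constant. Let $\Sigma_2=\mathrm{Id}$ and $\Sigma_1=\lambda^2\,\mathrm{Id}$, where $\lambda^2=3p/(2n_1-p)$. For suitable $\beta_s,\beta_t,\sigma$, with probability tending to one, the condition of [1] for negative transfer holds with the printed $\delta$, and yet $te(\hat w)<te(0)$. The verification is in Appendix A.

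## 4 Main Results: The Trade-off from a Swapping Argument

The first theorem is [1, Theorem 4.1], together with sharper thresholds.

**Theorem 4.1.** *Under Assumption 2.1, there is an absolute constant $\kappa>0$ such that with probability $1-O(n^{-\kappa q})$ the following holds for all $w\in\mathbb R$, and in particular for $w=\hat w$:*
$$te(w)\le te(0)\quad\text{when}\quad\Delta_{\rm var}-\Delta_\beta\ge\Big(\big(1+\sqrt{p/n_1}\big)^4-1\Big)\delta,\tag{4.1}$$
$$te(w)\ge te(0)\quad\text{when}\quad\Delta_{\rm var}-\Delta_\beta\le-2\big(2\sqrt{p/n_1}+p/n_1\big)\delta.\tag{4.2}$$
*Moreover, the two thresholds can be replaced by $2(p/n_1)\delta$ and $-4(p/n_1)\delta$.*

The probability thus tends to one under four moments. If all moments are bounded, it is $1-O(n^{-D})$ for every $D$. In Appendix B we deduce the theorem from the following limits, which are proved in Appendix C.

**Theorem 4.2.** *Under Assumption 2.1, for every $\alpha\in(0,1/2)$ there is $\kappa>0$, depending only on $\alpha$, such that with probability $1-O(n^{-\kappa q})$, for all $w\in\mathbb R$,*
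$$|\mathrm{bias}(w)-\Delta_{\rm bias}|\le Cn^{-1/2+\alpha}\,\delta,\qquad |\mathrm{var}(0)-\mathrm{var}(w)-\Delta_{\rm var}|\le Cn^{-1/2+\alpha}\,\Delta_{\rm var}.$$

### 4.1 The Swapping Lemma

The next lemma takes the place of the local law. Let $z_1,\dots,z_n$ be the rows of $Z_1$ followed by those of $Z_2$. Let $A_1,\dots,A_n$ be deterministic matrices of a common size, with $p$ columns and $\|A_k\|=O(1)$. Put $x_k=A_kz_k/\sqrt n$ and $S_k=\mathbb E\,x_kx_k^\top$. Given deterministic $R\succeq0$ and $b_k\in(0,1]$, define
$$L_k=R+\sum_{i\le k}x_ix_i^\top+\sum_{i>k}b_iS_i,\qquad G_k=L_k^{-1}.$$

**Lemma 4.3.** *Suppose that $L_0$ is invertible and that, uniformly in $k$,*
$$1/b_k=1+\operatorname{Tr}[S_kG_0]+O(n^{-1/2}).\tag{4.3}$$
*Fix $c>0$, and let $\mathcal E$ be the event that $L_k-x_kx_k^\top\succeq c\,\mathrm{Id}$ for all $1\le k\le n$. Then, uniformly over deterministic unit vectors $u$,*
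$$\big\|\mathbf 1_{\mathcal E}\,u^\top(G_n-G_0)u\big\|_q=O(n^{-1/2}).$$

The proof, in Appendix D, uses only (F1) and (F2).

## 5 Related Work

**Transfer in high dimensions.** The argument of [1] follows the local law method of Knowles and Yin [6]. Yang, Zhang, Wu, Ré and Su [5] obtain the variance limit by this method, and the bias limit in special cases. Kovačević, Cyffers, Sarao Mannelli and Mondelli [7] find the limiting bias and variance under both covariate and model shift, for estimators that include pooling as a limiting case. We therefore claim no novelty for the existence of a bias limit. They too pass to derivatives by using bounds on higher derivatives. Their theorem is asymptotic, assumes eight moments and deterministic weights, and imports its random matrix estimates from [8, 9].

**Leave-one-out proofs.** The usual elementary alternative to a local law is the leave-one-out method [2, 8, 9]. For quadratic forms of the resolvent it has three stages: concentration, derivation of an approximate fixed point equation, and stability of that equation. The results in [8, 9] also need a nonzero spectral parameter, which has to be removed afterwards. Lemma 4.3 replaces the three stages by one telescoping sum and applies directly at zero.

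**Interpolation proofs.** Replacing summands one at a time is Lindeberg's idea, and following the resolvent as samples are added goes back to Marchenko and Pastur [13]. The closest work is that of Cheng and Montanari [10]. For a single covariance, they trade samples for a multiple of that covariance so that the resolvent is nearly a martingale. Their multiple is a random sequence chosen adaptively, and their goal is a dimension-free bound. In the proportional regime the weights can be fixed in advance, even for different covariances, and this is what makes our proof short. Related cancellations in continuous time are used to prove local laws in [11, 12].

## A Supplementary Materials for Section 3

We verify Example 3.2. Take $\beta_s=\beta_t+u/\lambda$, where $u$ is a unit vector orthogonal to $\beta_t$ and $\|\beta_t\|\to\infty$. Then $\|v\|^2=1+\lambda^2(1-w)^2\|\beta_t\|^2$.

At $w=1$, the solution of (2.1) is $na_j=n_j-p/2$, so $a_1\lambda^2=a_2$. The definitions give $\Delta_{\rm bias}=(1-p/(2n_1))^2\Delta_\beta$ and $\Delta_\beta\ge1/(4\lambda^2)\ge n_1/(12p)$. Hence $\Delta_\beta-\Delta_{\rm bias}\ge1/24$. Choose $\sigma$ so that $\Delta_{\rm var}$ is the midpoint of these two numbers. Then
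$$\Delta_{\rm var}-\Delta_\beta\le-1/48,\qquad\Delta_{\rm var}-\Delta_{\rm bias}\ge1/48.$$
The printed $\delta$ is at most $(1-\sqrt{p/n_1})^{-4}$, whether its $\lambda_i$ are read as singular values of $M$ or of $M^\top M$. For large $n_1/p$, the condition in (4.2) therefore holds strictly with that $\delta$. But Theorem 4.2 gives $te(0)-te(1)\ge1/48-o(1)$.

By continuity, it remains to show that $\hat w\to1$ and $\|v(\hat w)\|\to1$ in probability. With $S=w^2\lambda^2W_1+W_2$, the validation loss [1, (A.2)] divided by $n$ is
$$r_1\|S^{-1}W_2v\|^2+r_2w^2\lambda^2\|S^{-1}W_1v\|^2+\sigma^2(r_1\lambda^2+r_2w^2)\operatorname{Tr}[S^{-1}]/n.$$
For Gaussian designs, $c\,\mathrm{Id}\preceq W_j\preceq C\,\mathrm{Id}$ with probability tending to one. The loss is then at least $c\|v\|^2/(1+w^2)$ for all $w$, and it is $O(1)$ at $w=1$. This forces $\hat w\to1$ and $\|v(\hat w)\|=O(1)$.

Write the first two terms at $w=1$ as $v^\top Kv$. The matrix $K$ has spectrum in $[c,C]$ and an orthogonally invariant law. On the plane spanned by $u$ and $\beta_t$, its quadratic form is therefore $(\operatorname{Tr}K/p+o(1))\|v\|^2$. Comparing the losses at $\hat w$ and at $1$ gives $\|v(\hat w)\|^2\le1+o(1)$. ∎

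## B Supplementary Materials for Section 4

We prove Theorem 4.1 from Theorem 4.2. Write $\rho=p/n_1\in[\tau,1)$.

**Part I: Comparing the two bias terms.**

**Proposition B.1.** *We have $\Delta_\beta\le\delta$ and $-3\rho\delta\le\Delta_{\rm bias}-\Delta_\beta\le\rho\delta$.*

*Proof.* Let $\Lambda=[(\sqrt{n_1}-\sqrt p)^2\lambda_p^2+(\sqrt{n_2}-\sqrt p)^2]/n$ and $\delta_0=(r_1\lambda_1/\Lambda)^2$, so that $\delta=\delta_0\|v\|^2$. By (2.3), $na_j(1-p/n_j)\ge(n_j-p)^2/n_j\ge(\sqrt{n_j}-\sqrt p)^2$. Hence for every $i$,
$$d_i\ge a_1(1-p/n_1)\lambda_i^2+a_2(1-p/n_2)\ge\Lambda.\tag{B.1}$$

Put $g_i=(1+a_3+a_4\lambda_i^2)/d_i$ and $g=\max_ig_i$. Since $d_i\ge a_2$ and $d_i\ge a_1\lambda_i^2$, equations (2.2) give $a_3\le ga_2p/n_2$ and $a_4\le ga_1p/n_1$. At a maximizing index,
$$gd_i\le1+g\,(a_2p/n_2+a_1\lambda_i^2p/n_1),$$
so $g\le1/\Lambda$ by (B.1).

Both $\Delta_\beta$ and $\Delta_{\rm bias}$ are quadratic forms in $v$ that are diagonal in an eigenbasis of $MM^\top$. The eigenvalues of the first are $\zeta_i=r_1^2\lambda_i^2g_i/d_i\in[0,\delta_0]$. With $b=a_1/r_1\in[1-\rho,1]$, those of the second are
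$$\frac{a_1^2(1+a_3)\lambda_i^2+a_2^2a_4}{d_i^2}=b^2\zeta_i+a_4\,\frac{a_2-a_1\lambda_i^2}{a_2+a_1\lambda_i^2}.$$
The last fraction lies in $[-1,1]$, and $0\le1-b^2\le2\rho$. Finally, (2.2) gives $0\le a_4=(b^2/n_1)\sum_i\zeta_i\le\rho\delta_0$. So corresponding eigenvalues differ by an amount in $[-3\rho\delta_0,\rho\delta_0]$. ∎

**Part II: Determining the sign.** Let $\Gamma=\Delta_{\rm var}-\Delta_{\rm bias}$. Proposition B.1 gives $\Delta_{\rm var}\le|\Gamma|+2\delta$. On the event of Theorem 4.2 with $\alpha=1/4$, for all $w$,
$$|te(0)-te(w)-\Gamma|\le Cn^{-1/4}(|\Gamma|+3\delta).\tag{B.2}$$
If $\Delta_{\rm var}-\Delta_\beta\ge2\rho\delta$, then $\Gamma\ge\rho\delta$. If $\Delta_{\rm var}-\Delta_\beta\le-4\rho\delta$, then $\Gamma\le-\rho\delta$. In both cases the right side of (B.2) is at most $|\Gamma|$ for large $n$. Thus $te(w)\le te(0)$ in the first case and $te(w)\ge te(0)$ in the second.

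This proves the sharper thresholds. They imply (4.1) and (4.2), because $(1+\sqrt\rho)^4-1$ and $2(2\sqrt\rho+\rho)$ are both at least $4\rho$. ∎

## C Proof of Theorem 4.2

### C.1 Notation and the fixed point equations

Let $N$ be $\Sigma_1^{1/2}\Sigma_2^{-1/2}$ divided by its operator norm. Its singular values lie in $[\tau,1]$. For $(t,h)\in[0,1]^2$ and a vector $v$, treated for now as a free parameter, define
$$Q=\big(tN^\top W_1N+(1-t)W_2+h\big)^{-1},$$
$$V=\frac1n\operatorname{Tr}Q,\qquad F=1+v^\top W_1v-t\,v^\top W_1NQN^\top W_1v.$$
Let $\bar Q,\bar V,\bar F$ be the same expressions with each $W_j$ replaced by $a_j\mathrm{Id}$. Here $a_j=a_j(t,h)$ solves
$$a_j=\Phi_j(a):=\frac{r_j}{1+\operatorname{Tr}[T_j\bar Q]/n},\qquad T_1=tN^\top N,\quad T_2=(1-t)\mathrm{Id}.\tag{C.1}$$

**Lemma C.1.** *The system (C.1) has a unique positive solution. It satisfies $n_j-p\le na_j\le n_j$, and its derivatives in $(t,h)$ of each fixed order are $O(1)$ on $[0,1]^2$.*

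*Proof.* For positive $a$ we have $0\le a_j\operatorname{Tr}[T_j\bar Q]\le p$. So every positive solution lies in the stated box. On that box $\operatorname{Tr}[T_j\bar Q]/n\le p/(n_j-p)$, so $\Phi$ maps the box to itself. In the coordinates $\log a_j$, its Jacobian satisfies
$$J_{jl}=\frac{\operatorname{Tr}[T_j\bar Q\,a_lT_l\bar Q]}{n+\operatorname{Tr}[T_j\bar Q]}\ge0,\qquad J_{j1}+J_{j2}\le\frac{\operatorname{Tr}[T_j\bar Q]}{n+\operatorname{Tr}[T_j\bar Q]}\le\frac p{n_j}\le\frac1{1+\tau}.$$
Hence $\Phi$ is a contraction in the maximum norm, and $(\mathrm{Id}-J)^{-1}=\sum_kJ^k$ is bounded. Since $\|\bar Q\|=O(1)$ on the box, the derivatives of $\Phi$ of each order are $O(1)$. The implicit function theorem finishes the proof. ∎

A weight $w$ corresponds to $t=\lambda_1^2/(1+\lambda_1^2)\in[0,1)$. Indeed, $M=\pm\lambda_1N$, so with $\eta=h/(1-t)$,
$$(1-t)Q=(M^\top W_1M+W_2+\eta)^{-1}.$$
The system (C.1) becomes
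$$\frac{r_1}{a_1}=1+\frac1n\sum_i\frac{\lambda_i^2}{d_i+\eta},\qquad\frac{r_2}{a_2}=1+\frac1n\sum_i\frac1{d_i+\eta}.$$
At $\eta=0$ this is (2.1). Its derivative at $\eta=0$ is (2.2), with $a_3=\partial_\eta a_2$ and $a_4=\partial_\eta a_1$. Up to positive rescaling, (2.2) is thus the system $(\mathrm{Id}-J)y=\partial_\eta\log\Phi$, whose right side is nonnegative. Its solution is unique and nonnegative, which proves (2.3).

In the same variables,
$$F=1+v^\top W_1v-v^\top W_1M(M^\top W_1M+W_2+\eta)^{-1}M^\top W_1v,$$
$$\bar F=1+v^\top\frac{a_1(a_2+\eta)}{a_1MM^\top+a_2+\eta}\,v.$$
Differentiating in $\eta$ with $v$ held fixed, and then taking $v=v(w)$, we get
$$\mathrm{bias}(w)=(1-t)\,\partial_hF(t,0),\qquad\Delta_{\rm bias}=(1-t)\,\partial_h\bar F(t,0).\tag{C.2}$$
Since $na_2(0,0)=n_2-p$, we also have
$$\mathrm{var}(w)=\sigma^2(1-t)V(t,0),\qquad\Delta_{\rm var}=\sigma^2\big[\bar V(0,0)-(1-t)\bar V(t,0)\big].\tag{C.3}$$

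### C.2 Comparing the random and deterministic functions

Set $m=\lceil16/\alpha\rceil+1$ and $\kappa=1/(m+3)\le\alpha/16$. Let $\Omega$ be the event that, for $j=1,2$, we have $\|W_j\|\le n^\kappa$ and the first $m_j=\lceil(n_j+p)/2\rceil$ rows of $Z_j$ have smallest singular value at least $c\sqrt n$. By (F3), (F4) and Markov's inequality, $\mathbb P(\Omega^c)=O(n^{-\kappa q})$.

**Step 1: A single point.** Fix $(t,h)$ and $\|v\|\le1$. Define
$$P_1=\begin{pmatrix}\sqrt t\,N^\top\\ v^\top\end{pmatrix},\qquad P_2=\begin{pmatrix}\sqrt{1-t}\,\mathrm{Id}\\0\end{pmatrix},\qquad R=\begin{pmatrix}h\,\mathrm{Id}&0\\0&1\end{pmatrix}.$$
We apply Lemma 4.3 with $A_k=P_j$ and $b_k=a_j/r_j\in[c,1]$ when row $k$ belongs to task $j$. Writing $L(U_1,U_2)=R+\sum_jP_jU_jP_j^\top$, we have $L_n=L(W_1,W_2)$ and $L_0=L(a_1\mathrm{Id},a_2\mathrm{Id})$.

If $U_1,U_2\succeq c\,\mathrm{Id}$ with $c\le1$, the quadratic form of $L(U_1,U_2)$ at $(y,s)\in\mathbb R^p\times\mathbb R$ is at least
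$$c\big(\|\sqrt tNy+sv\|^2+(1-t)\|y\|^2+s^2\big)\ge\frac c3\big(\tau^2\|y\|^2+s^2\big).$$
Here we used $t\|Ny\|^2\le2\|\sqrt tNy+sv\|^2+2s^2$. Thus $\|G_0\|=O(1)$, and $\|G_n\|=O(1)$ on $\Omega$.

Each $L_k-x_kx_k^\top$ also has the form $L(U_1,U_2)$, and $U_j\succeq c\,\mathrm{Id}$ on $\Omega$. Indeed, either the first $m_j$ rows of task $j$ precede row $k$, or at least $n_j-m_j\ge cn$ of its rows follow row $k$. In the second case each of these rows contributes $a_j\mathrm{Id}/n_j$ to $U_j$. Hence $\Omega\subseteq\mathcal E$ for a suitable constant.

By block inversion, the last diagonal entry of $G_n$ is $1/F$, and $G_n$ equals $\operatorname{diag}(Q,0)$ plus a positive semidefinite matrix of rank one. That matrix has norm at most $\|G_n\|$. The same holds for $G_0$ with $\bar F$ and $\bar Q$. In particular,
$$\operatorname{Tr}[S_kG_0]=\operatorname{Tr}[T_j\bar Q]/n+O(1/n),$$
so (C.1) gives (4.3). Moreover, on $\Omega$,
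$$V-\bar V=\tfrac1n\operatorname{Tr}[G_n-G_0]+O(1/n),\qquad|F-\bar F|=F\bar F\,|(G_n-G_0)_{p+1,p+1}|,$$
with $0<F\le1+n^\kappa$ and $0<\bar F\le2$. Lemma 4.3 now shows that both $D=V-\bar V$ and $D=F-\bar F$ satisfy
$$\|\mathbf 1_\Omega D(t,h)\|_q=O(n^{\kappa-1/2}),\quad\text{uniformly in }(t,h).\tag{C.4}$$

**Step 2: All points, with two derivatives.** Let $\|D\|_{C^k}$ be the largest absolute value on $[0,1]^2$ of a partial derivative of order at most $k$. For every smooth $D$, every integer $\ell\ge m$ and the grid $\mathcal G=\{0,1/\ell,\dots,1\}^2$,
$$\|D\|_{C^2}\le C_m\Big(\ell^2\max_{\mathcal G}|D|+\ell^{1-m}\|D\|_{C^{m+1}}\Big).\tag{C.5}$$
To see this, enclose a given point in a grid square of side $m/\ell$, and take the Taylor polynomial of $D$ of degree $m$ at that point. On the $(m+1)^2$ grid points of the square, it is bounded by $\max_{\mathcal G}|D|+C_m\ell^{-m-1}\|D\|_{C^{m+1}}$. These values determine the polynomial. By rescaling and equivalence of norms in finite dimension, its derivatives of order at most two on the square are at most $C_m\ell^2$ times that bound. At the given point they equal those of $D$, which proves (C.5).

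On $\Omega$ we have $\|Q\|=O(1)$, and $Q^{-1}$ is affine in $(t,h)$ with coefficients of norm $O(n^\kappa)$. Together with Lemma C.1, this gives $\|D\|_{C^{m+1}}=O(n^{\kappa(m+3)})=O(n)$ for both choices of $D$. Take $\ell=\lceil n^{\alpha/8}\rceil$ and bound the maximum over $\mathcal G$ by the sum. Then (C.4) and (C.5) yield
$$\big\|\mathbf 1_\Omega\|D\|_{C^2}\big\|_q=O(\ell^4n^{\kappa-1/2}+n^{-1})=O(n^{-1/2+3\alpha/4}).$$
By Markov's inequality, $\|D\|_{C^2}\le\xi:=n^{-1/2+\alpha}$ with probability $1-O(n^{-\kappa q})$.

All the vectors $v(w)$ lie in one deterministic plane, and $F-\bar F$ is a quadratic form in $v$. Apply the last bound to an orthonormal basis $u_1,u_2$ of the plane and to $(u_1+u_2)/\sqrt2$. By polarization, with probability $1-O(n^{-\kappa q})$,
$$\|V-\bar V\|_{C^2}\le\xi,\qquad\|F-\bar F\|_{C^2}\le C\xi\|v\|^2\quad\text{for all $v$ in the plane}.\tag{C.6}$$

**Step 3: Relative errors.** At $t=0$ we have $a_1=r_1$, and neither $F$ nor $\bar F$ depends on $h$. So $\partial_h(F-\bar F)$ vanishes at $t=0$. By (C.2), (C.6) and the mean value theorem,
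$$|\mathrm{bias}(w)-\Delta_{\rm bias}|\le C\xi\,t(1-t)\|v\|^2=C\xi\,\frac{\lambda_1^2\|v\|^2}{(1+\lambda_1^2)^2}\le\frac{C\xi}{r_1^2}\,\delta.$$
Likewise, (C.3) and (C.6) give
$$|\mathrm{var}(0)-\mathrm{var}(w)-\Delta_{\rm var}|\le2\xi\sigma^2t.$$

It remains to check that $\Delta_{\rm var}\ge c\sigma^2t$. Let $p_1=\sum_ia_1\lambda_i^2/d_i$. Since $\lambda_i\ge\tau\lambda_1$ and $d_i\le1+\lambda_1^2$, we have $p_1\ge a_1\tau^2tp$. By (2.1), $na_2=n_2-p+p_1$ and $\frac1n\sum_i1/d_i=r_2/a_2-1$. Therefore
$$\Delta_{\rm var}=\sigma^2\Big(\frac{n_2}{n_2-p}-\frac{n_2}{n_2-p+p_1}\Big)\ge\frac{\sigma^2p_1}{n}\ge c\sigma^2t.\qquad∎$$

**Remark.** The estimate on $V$ in (C.6) contains [1, Lemma A.2], with its stated rate. For $v=0$, Steps 1 and 2 apply unchanged to $u^\top(Q-\bar Q)u$, whose $h$-derivative gives [1, Lemma B.2] for unit vectors. The auxiliary local law [1, Theorem C.7] is neither used nor reproved.

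## D Proof of Lemma 4.3

Let $\chi_k$ be the indicator that $L_i-x_ix_i^\top\succeq c\,\mathrm{Id}$ for all $1\le i\le k$. It is nonincreasing in $k$ and depends only on $z_1,\dots,z_{k-1}$. Define
$$e_k=\sup_{\|u\|=1}\big\|\chi_k\,u^\top(G_k-G_0)u\big\|_q.$$
Then $e_0=0$, and we must bound $e_n$.

**Step 1: One swap.** Fix $k$, write $x,S,b$ for $x_k,S_k,b_k$, and work on $\{\chi_k=1\}$. Note that $\|S\|=O(1/n)$ and $\operatorname{Tr}S=O(1)$. The matrix
$$H=(L_k-xx^\top)^{-1}=(L_{k-1}-bS)^{-1}$$
depends only on $z_1,\dots,z_{k-1}$, and $0\preceq G_{k-1}\preceq H\preceq c^{-1}\mathrm{Id}$. The Sherman–Morrison formula and the resolvent identity give
$$G_k=H-\frac{Hxx^\top H}{1+x^\top Hx},\qquad G_{k-1}=H-bHSH+b^2HSG_{k-1}SH.$$
Put $y=(u^\top Hx)^2$. Its mean given $z_1,\dots,z_{k-1}$ is $\bar y=u^\top HSHu$. Subtracting the two formulas,
$$u^\top(G_k-G_{k-1})u=b(\bar y-y)+\Big(b-\frac1{1+x^\top Hx}\Big)y+O(n^{-2}).\tag{D.1}$$
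By (F1), conditionally on $z_1,\dots,z_{k-1}$,
$$\|y\|_{2q}=O(n^{-1}),\qquad\|x^\top Hx-\operatorname{Tr}[SH]\|_{2q}=O(n^{-1/2}).\tag{D.2}$$
So the first term of (D.1), multiplied by $\chi_k$, is a martingale difference of $L^{2q}$ norm $O(1/n)$.

For the second term, use $b\le1$, $x^\top Hx\ge0$, $\|H-G_{k-1}\|=O(1/n)$ and (4.3):
$$\Big|b-\frac1{1+x^\top Hx}\Big|\le\Big|1+x^\top Hx-\frac1b\Big|\le\big|x^\top Hx-\operatorname{Tr}[SH]\big|+\big|\operatorname{Tr}[S(G_{k-1}-G_0)]\big|+O(n^{-1/2}).$$
The last trace depends only on $z_1,\dots,z_{k-1}$. Diagonalizing $S$ shows that its product with $\chi_k$ has $L^q$ norm at most $e_{k-1}\operatorname{Tr}S$. By (D.2) and the conditional Hölder inequality, the second term of (D.1), multiplied by $\chi_k$, has $L^q$ norm at most $C(n^{-1/2}+e_{k-1})/n$.

**Step 2: Summing the swaps.** Since $\chi_k$ is nonincreasing,
$$\chi_k(G_k-G_0)=\chi_k\sum_{i\le k}\chi_i(G_i-G_{i-1}).$$
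Apply (F2) to the martingale terms and the triangle inequality to the others. This gives
$$e_k\le\frac C{\sqrt n}+\frac Cn\sum_{i<k}e_i.$$
By induction, $e_k\le Cn^{-1/2}(1+C/n)^k$, so $e_n=O(n^{-1/2})$. ∎
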